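# E-LoDAdaC: exact decentralized local training with adaptive gradients and compressed communication in $O(\epsilon^{-2})$ rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

LoDAdaC (Liu et al., 2026) combines multiple local training (MLT), Adam-type updates and compressed communication (CC). Its main theorem asserts linear speedup on heterogeneous data with order $\epsilon^{-3}$ communication rounds. We show that this theorem fails for each of its adaptive optimizers, already on a convex problem with two agents. We then add one locally computed term to the update. The resulting method, E-LoDAdaC, still sends one compressed vector per round and never exchanges gradients or optimizer states.

For every optimizer in the original theorem and every fixed momentum parameter, we prove linear speedup under arbitrary heterogeneity with $O(n\tau\epsilon^{-2})$ rounds. Here $n$ is the number of agents and $1/\tau$ is the product of the spectral gap and the compression factor. A phased version needs $O(\tau\ln(2n)\epsilon^{-2})$ rounds. When all local objectives coincide, the first bound also holds for the unmodified LoDAdaC.

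## 1 Introduction

Agents in decentralized learning exchange messages only with their neighbors, and these messages often dominate the cost of training. MLT makes messages less frequent and CC makes them shorter. Adaptive methods such as Adam are the usual choice of local optimizer for deep models.

Liu et al. (2026) bring these techniques together in LoDAdaC. Suppose $n$ agents run $T$ rounds with $K$ local steps per round. Let $\rho$ and $\eta$ be the mixing and compression parameters defined below, and put
$$\tau:=\frac1{(1-\rho)(1-\eta^2)}.$$
Their Theorem 3.2 bounds the averaged stationarity and consensus errors by
$$O\left(\frac1{\sqrt{nTK}}+\frac n{TK}+\frac{nK\tau^2}{(1-\rho)^2\,T}\right).\tag{1}$$

This statement has two difficulties. The last term grows with $K$, so it cannot certify fewer than order $\epsilon^{-3}$ rounds. In addition, each agent rescales its gradient differently, and the rescaled gradients need not cancel at a stationary point. This leads to the following question:

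> **(Q)** *Can agents with private adaptive step sizes reach stationarity on heterogeneous data, with linear speedup and $O(\epsilon^{-2})$ rounds, while sending no more per round than LoDAdaC?*

### 1.1 Contributions

We answer (Q) positively. We first show that the algorithm has to change: under the assumptions of Liu et al. (2026), the error of LoDAdaC can stay above a positive constant (Proposition 3.1).

Our repair subtracts a multiple of the agent's accumulated gossip corrections from its momentum before rescaling. Under the assumptions and conventions of (1), Theorem 3.2 gives
$$O\left(\frac1{\sqrt{nTK}}+\frac{n\tau^2}{TK}+\frac{n\tau}{T}\right)
\qquad\text{and}\qquad
O\left(\frac1{\sqrt{nTK}}+\frac{n}{TK}+\frac{\tau\ln(2n)}{T}\right)\tag{2}$$
for the single-loop and phased versions, respectively. No term grows with $K$. The first bound also holds for LoDAdaC itself if the local objectives coincide.

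For Adam, Adam-mini and AdaGrad, bounded variance can replace bounded gradients, provided the input of the second-moment rule is clipped. Relaxing the bounded-gradient condition was left open by Liu et al. (2026).

The analysis has two main steps. We construct a potential that decreases under any sequence of private, uniformly conditioned preconditioners. We then remove the noise through an auxiliary linear recursion at each agent. This recursion has coefficients that depend on its own noise, but we show that its network average still has variance reduced by a factor $n$. The slow variation needed for this is supplied by the optimizer conditions of Liu et al. (2026).

### 1.2 Problem formulation and technical assumptions

The agents solve
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi_i\sim\mathcal D_i}F_i(\mathbf x,\xi_i).$$
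No relation among the distributions $\mathcal D_i$ is required.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, where $L\ge1$, and $f^*:=\inf f>-\infty$.

**Assumption 2.** The mixing matrix $\mathbf W$ is doubly stochastic and supported on the communication graph. It satisfies $\rho:=\|\mathbf W-\mathbf J\|_2<1$, where $\mathbf J=\mathbf 1\mathbf 1^\top/n$. It need not be symmetric.

**Assumption 3.** All samples are independent. For all $i$ and $\mathbf x$, the noise $\nabla F_i(\mathbf x,\xi_i)-\nabla f_i(\mathbf x)$ has mean zero and mean squared norm at most $\sigma^2$.

### 1.3 Notations and definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Products, quotients and square roots of vectors are entrywise. Local vectors $\mathbf x_i$ form the columns of $\mathbf X$, their mean is $\bar{\mathbf x}$, and $\mathbf X_\perp=\mathbf X(\mathbf I-\mathbf J)$. We set $N=TK$.

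**Definition 1.1.** A map $\mathcal Q$ is an $\eta$-compression operator, with $\eta\in[0,1)$, if $\mathbb E\|\mathbf x-\mathcal Q[\mathbf x]\|^2\le\eta^2\|\mathbf x\|^2$ for all $\mathbf x$. Each call uses fresh randomness, independent of the samples.

**Definition 1.2.** The error of a run is
$$\mathrm{Err}:=\frac1N\sum_{t=0}^{N-1}\mathbb E\Big[\|\nabla f(\bar{\mathbf x}^t)\|^2+\frac{L^2}n\|\mathbf X^t_\perp\|^2\Big].$$

Since $L\ge1$, this dominates the quantity bounded in (1), which has weight $1/n$ on the consensus error. If $\mathrm{Err}\le\epsilon^2$, a uniformly chosen iterate is $\epsilon$-stationary in expectation.

## 2 Related work

### 2.1 Centralized or decentralized adaptive gradient methods

It is known that private adaptive step sizes can bias the limit point. See Chen et al. (2020) and Wang et al. (2021) for federated learning, and Chen et al. (2023) for decentralized learning. Proposition 3.1 shows that this phenomenon affects LoDAdaC.

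Chen et al. (2020, 2023) remove the bias by exchanging second moments, which Cheng and Glasgow (2024) also synchronize. FA-GC (Chen et al., 2025) corrects gradients before rescaling them, a principle that we share. It uses a server, transmits gradient trackers, and chooses its momentum parameter according to the horizon.

### 2.2 MLT in distributed learning

SCAFFOLD (Karimireddy et al., 2020) and K-GT (Liu et al., 2023) control the drift of local SGD with control variates. Our correction accumulates gossip residuals, as do EXTRA (Shi et al., 2015), ProxSkip (Mishchenko et al., 2022) and local exact diffusion (Alghunaim, 2024). These methods do not use private adaptive preconditioners.

Our phased version borrows repeated gossip from Lu and De Sa (2021), overlapped communication from Wang et al. (2020), and damped local steps from SCAFFOLD.

### 2.3 MLT+CC in distributed learning

SQuARM-SGD (Singh et al., 2021) and LoDAdaC combine MLT with the compressed gossip step of Koloskova et al. (2019), which we also use. For heterogeneous data and biased compressors, the strongest non-adaptive guarantees we know of are for MoTEF (Islamov et al., 2024) and CED-EF (Alghunaim and Yuan, 2026). Table 1 shows that our bounds improve on these even when the local optimizer is SGD.

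| Method | Adaptive | Vectors per round | Transient time | Rounds |
|---|---|---|---|---|
| MoTEF | no | 2 | $n^3\tau^4(1-\rho)^{-6}$ | $n\tau^2(1-\rho)^{-3}\epsilon^{-2}$ |
| CED-EF | no | 1 | $n^3\tau^4$ | $n\tau^2\epsilon^{-2}$ |
| LoDAdaC, as claimed | yes | 1 | $n^3\tau^4(1-\rho)^{-4}$ | $\tau(1-\rho)^{-1}\epsilon^{-3}$ |
| **E-LoDAdaC, single-loop** | yes | 1 | $n^3\tau^2$ | $n\tau\epsilon^{-2}$ |
| **E-LoDAdaC, phased** | yes | 1 | $n\tau^2\ln^2(2n)$ | $\tau\ln(2n)\epsilon^{-2}$ |

*Table 1: Dominant terms of the bounds. "Transient time" is the number of iterations before linear speedup, for $K=1$ and, in our rows, for the SGD rule. "Rounds" is the smallest $T$ certified with $O(1/(n\epsilon^4))$ samples per agent, for small $\epsilon$. In that column, MoTEF and CED-EF use mini-batches of size $K$. Both assume a symmetric $\mathbf W$, whose spectral gap we identify with $1-\rho$.*

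## 3 Exact decentralized adaptive methods with MLT and CC

### 3.1 A corrected algorithmic framework

In Algorithm 1, the local optimizer moves a private vector $\mathbf v_i$. The model $\mathbf x_i$ is the agent's estimate of the mean $\bar{\mathbf v}$.

> **Algorithm 1: E-LoDAdaC**
>
> **Input:** $\alpha,\delta>0$; $\beta_1\in[0,1)$; $c\ge0$; $\lambda\in[0,1]$; integers $T,K,R\ge1$; nonnegative rules $r_t$; $\gamma=(1-\eta^2)/18$.
>
> Set $\mathbf x_i^0,\mathbf v_i^0,\mathbf v_i',\hat{\mathbf v}_i,\mathbf z_i,\underline{\mathbf z}_i,\hat{\mathbf z}_i$ to $\mathbf x^0$, and set $\mathbf m_i^{-1}=\mathbf u_i^{-1}=\mathbf 0$.
>
> For $t=0,\dots,N-1$, every agent $i$ does the following.
>
> 1. Compute $\mathbf g_i^t=\nabla F_i(\mathbf x_i^t,\xi_i^t)$, $\ \mathbf m_i^t=\beta_1\mathbf m_i^{t-1}+(1-\beta_1)\mathbf g_i^t$ and $\mathbf u_i^t=r_t(\mathbf g_i^0,\dots,\mathbf g_i^t)$.
> 2. Update
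> $$\mathbf v_i^{t+1}=\mathbf v_i^t-\alpha\,\frac{\mathbf m_i^t+c\,(\mathbf v_i^t-\mathbf x_i^t)}{\sqrt{\mathbf u_i^{t-1}+\delta}}.$$
> 3. If $t+1=kK$ for an integer $k$, perform round $k$:
>    - (a) If $R$ divides $k-1$, set $\mathbf z_i\leftarrow\mathbf z_i+\mathbf v_i^{t+1}-\mathbf v_i'$ and then $\mathbf v_i'\leftarrow\mathbf v_i^{t+1}$.
>    - (b) Set $\underline{\mathbf z}_i\leftarrow\underline{\mathbf z}_i+\mathcal Q[\mathbf z_i-\underline{\mathbf z}_i]$ and then $\mathbf z_i\leftarrow\mathbf z_i+\gamma(\sum_jW_{ji}\underline{\mathbf z}_j-\underline{\mathbf z}_i)$.
>    - (c) If $R$ divides $k$, set $\hat{\mathbf z}_i\leftarrow\mathbf z_i$ and $\hat{\mathbf v}_i\leftarrow\mathbf v_i'$.
> 4. Set $\mathbf x_i^{t+1}=\hat{\mathbf z}_i+\lambda(\mathbf v_i^{t+1}-\hat{\mathbf v}_i)$.

Only the compressed vector in step 3(b) is transmitted. We use two parameter settings.

- **Single-loop:** $R=\lambda=1$. The model takes the same local steps as $\mathbf v_i$ and is gossiped once every $K$ steps. Thus $\mathbf x_i-\mathbf v_i$ is the sum of its past gossip corrections. *With $c=0$, this is LoDAdaC.*
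- **Phased:** $R=\lceil36\tau\ln(2n)\rceil$ and $\lambda=n^{-1/2}$. Each snapshot is gossiped for $R$ rounds while local training continues. All these rounds are counted in $T$.

The correction preserves adaptivity. In the single-loop version $\sum_i(\mathbf v_i^t-\mathbf x_i^t)=\mathbf 0$, and hence
$$\sum_i\sqrt{\mathbf u_i^{t-1}+\delta}\,(\mathbf v_i^{t+1}-\mathbf v_i^t)=-\alpha\sum_i\mathbf m_i^t.$$
Whenever the agents take a common step, it is therefore the adaptive step with the network-averaged denominator.

The next result shows that the correction cannot be omitted. In particular, it contradicts (1).

**Proposition 3.1.** *Fix $\delta>0$ and $\beta_1\in[0,1)$. Use averaged AdaGrad, AMSGrad with a fixed $\beta_2\in(0,1)$, or Adam or Adam-mini with $\beta_2=\sqrt N/(\sqrt N+1)$. There are a constant $c_1>0$ and a convex instance with $n=2$, $d=1$, $L=2$ and $|g_i^t|\le2$ with the following property. For all $K,\mathbf W,\mathcal Q,\gamma$, once $N$ and $\alpha N$ are large enough, LoDAdaC satisfies*
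$$\frac1N\sum_{t=0}^{N-1}\mathbb E\Big[|f'(\bar x^t)|^2+\frac1n\|\mathbf X_\perp^t\|^2\Big]\ge c_1.$$

The gap in the original proof is in its Lemmas A.5 and A.6. There, $\nabla f(\bar{\mathbf x}^t)$ is replaced by $\nabla f_i(\bar{\mathbf x}^t)$ inside a sum with agent-dependent weights.

For our upper bounds, define the normalized step size and preconditioner
$$h=\alpha/\sqrt\delta,\qquad \mathbf P_i^t=\operatorname{diag}\sqrt{\delta/(\mathbf u_i^{t-1}+\delta)}\preceq\mathbf I.$$

**Assumption 4.** There is $\kappa\ge1$ such that $\mathbf P_i^t\succeq\kappa^{-1}\mathbf I$ for all $i,t$. Moreover, each agent satisfies one of the following.

- (a) $\|\mathbf P_i^{t+1}-\mathbf P_i^t\|_2\le\omega_t$, where the $\omega_t$ are deterministic and $\sum_{t<N}\omega_t^2\le\nu$.
- (b) $\mathbf P_i^t$ is nonincreasing in $t$, and the entries of the agent's gradient noise are bounded by $\sigma_\infty$ in absolute value.

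We set $\nu=0$ if no agent uses (a), and $\sigma_\infty=0$ if no agent uses (b).

Liu et al. (2026) assume $\|\mathbf g_i^t\|\le B$ and $\|\mathbf g_i^t\|_\infty\le B_\infty$. Each rule in Table 2 then has $\|\mathbf u_i^t\|_\infty\le B_\infty^2$. The map $u\mapsto\sqrt{\delta/(u+\delta)}$ is $1/(2\delta)$-Lipschitz on $u\ge0$. Hence the last column of Table 2 gives Assumptions 3 and 4 with
$$\sigma=B,\qquad\kappa=\sqrt{1+B_\infty^2/\delta},\qquad\nu\le B_\infty^4/(2\delta^2),\qquad\sigma_\infty\le2B_\infty.\tag{3}$$

| Optimizer | Rule | Change in each entry of $\mathbf u$ at step $t$ |
|---|---|---|
| SGD, momentum SGD | $\mathbf u^t=\mathbf 0$ | zero; case (a) |
| Adam | $\mathbf u^t=\beta_2\mathbf u^{t-1}+(1-\beta_2)(\mathbf g^t)^2$, with $1-\beta_2\le N^{-1/2}$ | at most $B_\infty^2/\sqrt N$; case (a) |
| Adam-mini | as Adam, with the mean of the entries of $(\mathbf g^t)^2$ | at most $B_\infty^2/\sqrt N$; case (a) |
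| Averaged AdaGrad | $\mathbf u^t=\frac1{t+1}\sum_{k\le t}(\mathbf g^k)^2$ | at most $B_\infty^2/(t+1)$; case (a) |
| AMSGrad | running maximum of the Adam rule, any $\beta_2\in(0,1)$ | nonnegative; case (b) |

*Table 2: The optimizers covered by the theorem of Liu et al. (2026).*

For the rules in case (a), bounded gradients are needed only as inputs of $r_t$. Clipping those inputs entrywise at any level $B_\infty$ secures Assumption 4, while $\mathbf m_i^t$ continues to use unclipped gradients.

### 3.2 Convergence analysis

We begin with a contraction estimate for the gossip step. We then bound the error for a general step size and derive the rates. Proofs are in the appendix. The symbol $\lesssim$ hides factors that depend only on $\kappa$ and $\beta_1$.

**Lemma 3.1.** *Under Assumption 2, let step 3(b) map $(\mathbf Z,\underline{\mathbf Z})$ to $(\mathbf Z^+,\underline{\mathbf Z}^+)$. Then $\mathbf Z^+\mathbf J=\mathbf Z\mathbf J$ and*
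$$\mathbb E\big[\|\mathbf Z^+_\perp\|^2+\|\mathbf Z^+-\underline{\mathbf Z}^+\|^2\big]\le\Big(1-\frac1{36\tau}\Big)\big(\|\mathbf Z_\perp\|^2+\|\mathbf Z-\underline{\mathbf Z}\|^2\big).$$

Let $G^2=\frac1n\sum_i\|\nabla f_i(\mathbf x^0)\|^2$, and fix any $\Delta>0$ with
$$\Delta\ge f(\mathbf x^0)-f^*+(G^2+\nu\sigma^2)/L.$$
Also define
$$\theta=e^{-R/(36\tau)},\qquad M=K\big(\lambda^2R+\theta(R+\tau)\big)+\beta_1^2\Big(1+\frac\tau R\Big)^2,\qquad \mathcal E_0=\frac{d\sigma_\infty^2\ln(2N)}N.$$

**Theorem 3.1.** *Let Assumptions 1–4 hold, and suppose that either*

- *(A) $c=4\sqrt\kappa L$; or*
- *(B) $c=0$, $R=\lambda=1$ and $f_1=\dots=f_n$.*

*There is $c_0>0$, depending only on $\kappa$ and $\beta_1$, such that $h\le c_0/(LK(R+\tau))$ implies*
$$\mathrm{Err}\lesssim\mathcal E:=\frac{\Delta}{hN}+\frac{Lh\sigma^2}n+L^2h^2\sigma^2M+\mathcal E_0.$$

**Theorem 3.2.** *In the setting of Theorem 3.1, choose*
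$$h=\min\left\{\sqrt{\frac{n\Delta}{L\sigma^2TK}},\ \frac{c_0}{LK(R+\tau)}\right\}.$$
*The following hold for all $T,K\ge1$.*

*(i) The single-loop version, including LoDAdaC in case (B), satisfies*
$$\mathrm{Err}\lesssim\sqrt{\frac{L\Delta\sigma^2}{nTK}}+L\Delta\Big(\frac{n\tau}T+\frac{\beta_1^2n\tau^2}{TK}\Big)+\mathcal E_0.$$

*(ii) The phased version satisfies*
$$\mathrm{Err}\lesssim\sqrt{\frac{L\Delta\sigma^2}{nTK}}+L\Delta\Big(\frac{\tau\ln(2n)}T+\frac{\beta_1^2n}{TK}\Big)+\mathcal E_0.$$

*In particular, under the assumptions of Liu et al. (2026), the bounds (2) hold for every optimizer in Table 2. As in (1), they treat $L,B,B_\infty,\delta,\beta_1,d$ and $f(\mathbf x^0)-f^*$ as constants.*

The dimension appears explicitly only in $\mathcal E_0$, which vanishes for every rule in Table 2 except AMSGrad.

### 3.3 Linear speedup, topology independence, and communication reduction

**Linear speedup.** For $K\ge\tau$, the first term of the single-loop bound in (2) dominates once $T=\Omega(n^3K\tau^2)$. Bound (1) requires $T=\Omega(n^3K^3\tau^4(1-\rho)^{-4})$. For SGD with $K=1$, Theorem 3.2 gives the transient times in Table 1.

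**Topology-independent parameters.** Once $T=\Omega(nK\tau^2)$, the single-loop step size is $\Theta(\sqrt{n/(TK)})$, as in LoDAdaC. The parameters $\gamma$ and $c$ do not involve $\rho$ either. The analysis of LoDAdaC required $\gamma=O((1-\rho)(1-\eta^2))$.

**Communication cost.** Let $\epsilon=O(1/(n\tau))$. This range contains the one in which (1) gives linear speedup. Choose $TK=\Theta(1/(n\epsilon^4))$. By (2), an $\epsilon$-stationary point is obtained with
$$T=\Theta(n\tau\epsilon^{-2})\ \text{ (single-loop)},\qquad T=\Theta(\tau\ln(2n)\epsilon^{-2})\ \text{ (phased)}.$$
Bound (1) requires $T=\Omega(\tau(1-\rho)^{-1}\epsilon^{-3})$. Each round carries one compressed vector per agent in all three cases, so the communication volume falls in the same proportion.

Under Assumptions 1–3, the orders $\epsilon^{-4}$ for samples and $\epsilon^{-2}$ for rounds match the lower bounds of Arjevani et al. (2023) and Lu and De Sa (2021) in their oracle models.

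## 4 Conclusions and discussions

The guarantee claimed for LoDAdaC fails on heterogeneous data. One local correction restores linear speedup for all its optimizers and lowers the number of rounds from order $\epsilon^{-3}$ to order $\epsilon^{-2}$, with no additional message.

Some limitations remain. The weight $c$ requires upper bounds on $L$ and $\kappa$, and we have not optimized the dependence on $\kappa$ and $\beta_1$. AMSGrad with a fixed $\beta_2$ still requires bounded noise. We do not claim optimality in $1-\rho$, since accelerated gossip gives a square-root dependence on symmetric networks without compression. We report no experiments.

## References

- S. A. Alghunaim. Local exact-diffusion for decentralized optimization and learning. *IEEE Trans. Automatic Control*, 2024.
- S. A. Alghunaim, K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.
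- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- E. Chen, S. Wang, D.-J. Han, S. Zehtabi, C. Brinton. Correcting before adapting: Gradient correction for federated adaptive optimization. arXiv:2502.02727, 2025.
- X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. *ACML*, 2023.
- X. Chen, X. Li, P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020.
- Z. Cheng, M. Glasgow. Convergence of distributed adaptive optimization with local updates. arXiv:2409.13155, 2024.
- C. A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electronics Letters*, 1970.
- R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, 1970.
- R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.
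- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- W. Liu, A. Panda, U. Pandey, H. Cook, G. Slota, N. Wang, J. Chen, Y. Xu. LoDAdaC: a unified local training-based decentralized framework with adaptive gradients and compressed communication. *TMLR*, 2026. arXiv:2604.09970.
- Y. Liu, T. Lin, A. Koloskova, S. Stich. Decentralized gradient tracking with local steps. arXiv:2301.01313, 2023.
- Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- W. Shi, Q. Ling, G. Wu, W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optimization*, 2015.
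- N. Singh, D. Data, J. George, S. Diggavi. SQuARM-SGD: Communication-efficient momentum SGD for decentralized optimization. *IEEE J. Selected Areas in Information Theory*, 2021.
- J. Wang, H. Liang, G. Joshi. Overlap local-SGD: An algorithmic approach to hide communication delays in distributed SGD. *ICASSP*, 2020.
- J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

## A Convergence analysis of E-LoDAdaC

Set
$$H=RK,\qquad D=K(R+\tau),\qquad\Gamma=\lambda^2H+\theta D\le2D,\qquad\hat\beta=\frac{\beta_1}{1-\beta_1}.$$
Then $M=\Gamma+\beta_1^2(D/H)^2$. We take $c_0\le1/(32\sqrt\kappa)$, so that $LhD\le1/32$ and $chD\le1/8$. The hidden constants in the lemmas below do not depend on $c_0$.

For a sequence $\mathbf a=(\mathbf a_i^t)$, define
$$\|\mathbf a\|_N^2=\frac1{nN}\sum_{t=0}^{N-1}\sum_{i=1}^n\mathbb E\|\mathbf a_i^t\|^2.$$
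A sequence without an agent index is regarded as common to all agents. By induction on $t$, all second moments below are finite. The triangle inequality gives, for deterministic weights $w_k\ge0$,
$$\Big\|\sum_{k=0}^tw_k\|\mathbf a_i^{t-k}\|\Big\|_N\le\Big(\sum_{k\ge0}w_k\Big)\|\mathbf a\|_N.\tag{4}$$

Phase $j\ge1$ consists of rounds $(j-1)R+1,\dots,jR$. It takes its snapshot at time $t_j=(j-1)H+K$ and ends at time $jH$ with the state $(\mathbf Z^{(j)},\underline{\mathbf Z}^{(j)})$. Let $t_0=0$, and let the superscript $(0)$ denote the initial state.

For $jH\le t<(j+1)H$, put $\ell(t)=t_j$. Then $0\le t-\ell(t)\le2H$. Since gossip preserves the mean,
$$\mathbf x_i^t=\mathbf z_i^{(j)}+\lambda\big(\mathbf v_i^t-\mathbf v_i^{\ell(t)}\big),\qquad\bar{\mathbf z}^{(j)}=\bar{\mathbf v}^{\ell(t)}.\tag{5}$$

Let $\mathcal F_t$ be generated by the samples with index less than $t$ and the compression randomness of all phases with $t_j\le t$. Then $\mathbf x_i^t,\mathbf v_i^t,\mathbf P_i^t$ are $\mathcal F_t$-measurable, and the final state of phase $j$ is $\mathcal F_{t_j}$-measurable. Given $\mathcal F_t$, the noises
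$$\boldsymbol\zeta_i^t=\mathbf g_i^t-\nabla f_i(\mathbf x_i^t)$$
are centered and independent across agents.

### A.1 Proof of Lemma 3.1

Put $\mathbf S=\underline{\mathbf Z}^+$, $\mathbf E=\mathbf S-\mathbf Z$ and $\mathbf C=\mathbf S(\mathbf I-\mathbf W)$. Then $\mathbf Z^+=\mathbf Z-\gamma\mathbf C$ and $\mathbf C\mathbf J=\mathbf 0$, so the mean is preserved.

From $\|\mathbf W\|_2\le1$ and $\|\mathbf W-\mathbf J\|_2=\rho$, we get
$$\|\mathbf C\|^2\le2\langle\mathbf S,\mathbf C\rangle,\qquad
\langle\mathbf S,\mathbf C\rangle\ge(1-\rho)\|\mathbf S_\perp\|^2\ge(1-\rho)\big(\tfrac12\|\mathbf Z_\perp\|^2-\|\mathbf E\|^2\big).$$
We also have $4\langle\mathbf E,\mathbf C\rangle\le16\|\mathbf E\|^2+\frac14\|\mathbf C\|^2$ and $2\gamma\le\frac14$. Therefore
$$\begin{aligned}
\|\mathbf Z_\perp^+\|^2+\|\mathbf Z^+-\mathbf S\|^2
&=\|\mathbf Z_\perp\|^2+\|\mathbf E\|^2-2\gamma\langle\mathbf S,\mathbf C\rangle+4\gamma\langle\mathbf E,\mathbf C\rangle+2\gamma^2\|\mathbf C\|^2\\
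&\le\|\mathbf Z_\perp\|^2+(1+16\gamma)\|\mathbf E\|^2-\gamma\langle\mathbf S,\mathbf C\rangle\\
&\le\Big(1-\frac{\gamma(1-\rho)}2\Big)\|\mathbf Z_\perp\|^2+(1+17\gamma)\|\mathbf E\|^2.
\end{aligned}$$
By Definition 1.1, $\mathbb E\|\mathbf E\|^2\le(1-18\gamma)\|\mathbf Z-\underline{\mathbf Z}\|^2$. The claim follows from $(1+17\gamma)(1-18\gamma)\le1-\gamma$ and $\gamma(1-\rho)/2=1/(36\tau)$. ∎

### A.2 Momentum and consensus error

Split $\mathbf m_i^t=\tilde{\mathbf m}_i^t+\boldsymbol\mu_i^t$, where
$$\tilde{\mathbf m}_i^t=(1-\beta_1)\sum_{k=0}^t\beta_1^k\nabla f_i(\mathbf x_i^{t-k}),\qquad
\boldsymbol\mu_i^t=(1-\beta_1)\sum_{k=0}^t\beta_1^k\boldsymbol\zeta_i^{t-k},\qquad\boldsymbol\mu_i^{-1}=\mathbf 0.$$
We apply the standard momentum shift, also used by Liu et al. (2026), to the noise part only. Define
$$\mathbf o_i^t=h\hat\beta\,\mathbf P_i^t\boldsymbol\mu_i^{t-1},\qquad
\mathbf b_i^t=\hat\beta(\mathbf P_i^t)^{-1}(\mathbf P_i^{t+1}-\mathbf P_i^t)\boldsymbol\mu_i^t,$$
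$$\mathbf a_i^t=\mathbf P_i^t\big(\tilde{\mathbf m}_i^t+c(\mathbf v_i^t-\mathbf x_i^t)+\mathbf b_i^t\big).$$

**Lemma A.1.** *The local update can be written as*
$$\mathbf v_i^{t+1}-\mathbf v_i^t=-h\mathbf a_i^t-h\mathbf P_i^t\boldsymbol\zeta_i^t+\mathbf o_i^{t+1}-\mathbf o_i^t.\tag{6}$$
*Moreover, $\mathbb E\|\mathbf o_i^t\|^2\lesssim\beta_1^2h^2\sigma^2$ for all $i,t$, and $\|\mathbf b\|_N^2\lesssim\mathcal E$. For any sequence $\bar{\mathbf y}^t$ with $\bar{\mathbf y}^0=\mathbf x^0$,*
$$\|\tilde{\mathbf m}_i^t-\nabla f_i(\bar{\mathbf y}^t)\|_N^2\lesssim L^2\|\mathbf x-\bar{\mathbf y}\|_N^2+\beta_1^2L^2\|\bar{\mathbf y}^{t+1}-\bar{\mathbf y}^t\|_N^2+\mathcal E.\tag{7}$$

*Proof.* Substituting $\boldsymbol\mu_i^t=\boldsymbol\zeta_i^t-\hat\beta(\boldsymbol\mu_i^t-\boldsymbol\mu_i^{t-1})$ into step 2 gives (6). By convexity, $\mathbb E\|\boldsymbol\mu_i^t\|^2\le\sigma^2$, which gives the bound on $\mathbf o_i^t$.

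In case (a), $\sum_t\mathbb E\|(\mathbf P_i^{t+1}-\mathbf P_i^t)\boldsymbol\mu_i^t\|^2\le\nu\sigma^2$. In case (b), this sum is at most $d\sigma_\infty^2$, because every diagonal entry of $\mathbf P_i^t$ has total variation at most one. Since $\nu\sigma^2\le L\Delta\le\Delta/h$, we obtain $\|\mathbf b\|_N^2\lesssim\mathcal E$.

For (7), let $\mathbf p_i^t=\nabla f_i(\bar{\mathbf y}^t)$. Summation by parts gives
$$\tilde{\mathbf m}_i^t-\mathbf p_i^t=(1-\beta_1)\sum_{k=0}^t\beta_1^k\big(\nabla f_i(\mathbf x_i^{t-k})-\mathbf p_i^{t-k}\big)-\sum_{k=0}^{t-1}\beta_1^{k+1}\big(\mathbf p_i^{t-k}-\mathbf p_i^{t-k-1}\big)-\beta_1^{t+1}\mathbf p_i^0.$$
Apply smoothness and (4) to the two sums. The last term has squared norm $\lesssim G^2/N\le\Delta/(hN)$. ∎

**Lemma A.2.** *It holds that*
$$\|\mathbf x_i^t-\bar{\mathbf v}^{\ell(t)}\|_N^2\lesssim h^2\big(\Gamma D\|\mathbf a\|_N^2+M\sigma^2\big).$$

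*Proof.* By (6), $\mathbf V^{t_j}-\mathbf V^{t_{j-1}}=\mathbf A_j+\mathbf N_j$. Here $\mathbf N_j$ has columns $-h\sum_{k=t_{j-1}}^{t_j-1}\mathbf P_i^k\boldsymbol\zeta_i^k$, and $\mathbf A_j$ collects the remaining terms. Sums over $j$ below range over $j\ge1$ with $jH<N$, and there are at most $N/H$ such indices. Orthogonality of the noise and Cauchy–Schwarz give
$$\frac H{nN}\sum_j\mathbb E\|\mathbf N_j\|^2\le Hh^2\sigma^2,\qquad
\frac H{nN}\sum_j\mathbb E\|\mathbf A_j\|^2\lesssim h^2\big(H^2\|\mathbf a\|_N^2+\beta_1^2\sigma^2\big).$$

Let $U_j=\mathbb E[\|\mathbf Z_\perp^{(j)}\|^2+\|\mathbf Z^{(j)}-\underline{\mathbf Z}^{(j)}\|^2]$, so that $U_0=0$. Phase $j$ adds $\mathbf A_j+\mathbf N_j$ to $\mathbf Z^{(j-1)}$ and performs $R$ gossip steps. The term $\mathbf N_j$ is centered given $\mathcal F_{t_{j-1}}$, so it is orthogonal in expectation to the previous state. With $\varepsilon=(1-\theta)/2$, Lemma 3.1 and Young's inequality yield
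$$U_j\le\theta\Big[(1+\varepsilon)\big(U_{j-1}+2\mathbb E\|\mathbf N_j\|^2\big)+2(1+\varepsilon^{-1})\mathbb E\|\mathbf A_j\|^2\Big].$$
We have $\theta(1+\varepsilon)\le1-\varepsilon$ and $\varepsilon^{-1}\le2(1+36\tau/R)\le72D/H$. Summing over $j$ gives
$$\frac H{nN}\sum_jU_j\lesssim h^2\Big(\theta D\sigma^2+\theta D^2\|\mathbf a\|_N^2+\beta_1^2(D/H)^2\sigma^2\Big).$$
This bounds the contribution of $\mathbf z_i^{(j)}-\bar{\mathbf z}^{(j)}$, since each $j$ corresponds to at most $H$ values of $t$.

Next, (4), (6) and $t-\ell(t)\le2H$ give
$$\|\mathbf v_i^t-\mathbf v_i^{\ell(t)}\|_N^2\lesssim h^2\big(H^2\|\mathbf a\|_N^2+H\sigma^2+\beta_1^2\sigma^2\big).$$
Insert both estimates into (5), and use $H\le D$ and $\lambda\le1$. ∎

### A.3 Averaging the noise through private preconditioners

In this subsection and the next, $c=4\sqrt\kappa L$. Put $q=ch$ and define
$$\boldsymbol\psi_i^0=\mathbf 0,\qquad\boldsymbol\psi_i^{t+1}=(\mathbf I-q\mathbf P_i^t)\boldsymbol\psi_i^t+q\mathbf P_i^t\boldsymbol\zeta_i^t.\tag{8}$$
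Unrolling (8) multiplies each noise term by later preconditioners, which depend on that noise. We restore a martingale structure by freezing the coefficients, a classical idea for slowly varying systems (Desoer, 1970).

**Lemma A.3.** *For all $i,t$, we have $\mathbb E\|\boldsymbol\psi_i^t\|^2\le\kappa q\sigma^2$. Moreover,*
$$\|\bar{\boldsymbol\psi}^{\ell(t)}\|_N^2\lesssim\frac{q\sigma^2}n+\frac{\nu\sigma^2}{qN}+\mathcal E_0\lesssim\mathcal E.$$

*Proof.* The first claim follows by induction from
$$\mathbb E\|\boldsymbol\psi_i^{t+1}\|^2\le(1-q/\kappa)\mathbb E\|\boldsymbol\psi_i^t\|^2+q^2\sigma^2.$$

Fix $t$ and write $\mathbf B_{i,k}=\mathbf I-q\mathbf P_i^k$. Telescoping $\mathbf B_{i,k}^{\,t-k}\boldsymbol\psi_i^k$ over $k=0,\dots,t$ and using (8) gives
$$\boldsymbol\psi_i^t=\sum_{k<t}q\,\mathbf B_{i,k}^{\,t-1-k}\mathbf P_i^k\boldsymbol\zeta_i^k+\sum_{k<t}\big(\mathbf B_{i,k+1}^{\,t-1-k}-\mathbf B_{i,k}^{\,t-1-k}\big)\boldsymbol\psi_i^{k+1}.\tag{9}$$
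In the first sum, the coefficient of $\boldsymbol\zeta_i^k$ is $\mathcal F_k$-measurable. The terms are therefore orthogonal across both $k$ and $i$. The network average of this sum has second moment at most
$$\frac{q^2\sigma^2}n\sum_{l\ge0}(1-q/\kappa)^{2l}\le\frac{\kappa q\sigma^2}n.$$

For the second sum, let $p,p'\in[1/\kappa,1]$ and $l\ge0$. The mean value theorem gives
$$|(1-qp')^l-(1-qp)^l|\le ql(1-q/\kappa)^{l-1}|p'-p|\lesssim e^{-q(l+1)/(2\kappa)}|p'-p|.$$
Up to a constant, the second sum in (9) is thus bounded entrywise by
$$\boldsymbol\Lambda_i^t:=\sum_{k<t}e^{-q(t-k)/(2\kappa)}\big|(\mathbf P_i^{k+1}-\mathbf P_i^k)\boldsymbol\psi_i^{k+1}\big|,$$
where the absolute value is entrywise. Since $q(t-\ell(t))\le1/4$, we have $\boldsymbol\Lambda_i^{\ell(t)}\le2\boldsymbol\Lambda_i^t$. It remains to bound $\sum_{t<N}\mathbb E\|\boldsymbol\Lambda_i^t\|^2$ for each agent. The exponential weights sum to at most $2\kappa/q$.

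*Case (a).* The convolution inequality (4), applied to one agent, gives
$$\sum_{t<N}\mathbb E\|\boldsymbol\Lambda_i^t\|^2\le\Big(\frac{2\kappa}q\Big)^2\sum_{k<N}\omega_k^2\,\kappa q\sigma^2\lesssim\frac{\nu\sigma^2}q.$$

*Case (b).* Fix a coordinate, with scalar sequences $p^t$, $\psi^t$ and $\Lambda^t$, and let $\Psi=\max_{t\le N}|\psi^t|$. As $\sum_k|p^{k+1}-p^k|\le1$, we have $\Lambda^t\le\Psi$ and $\sum_t\Lambda^t\le2\kappa\Psi/q$. Hence $\sum_t(\Lambda^t)^2\le2\kappa\Psi^2/q$.

For real $z$, put $A=e^{z^2q\sigma_\infty^2/2}$. Hoeffding's lemma and convexity of the exponential give
$$\mathbb E\big[e^{z\psi^{t+1}}\mid\mathcal F_t\big]\le\exp\big((1-qp^t)z\psi^t+qp^t\ln A\big)\le(1-q/\kappa)e^{z\psi^t}+qA.$$
By induction, $\mathbb Ee^{z\psi^t}\le\kappa A$. Chernoff's bound and a union bound give
$$\Pr(\Psi>x)\le2\kappa Ne^{-x^2/(2q\sigma_\infty^2)}.$$
Integrating this tail yields $\mathbb E\Psi^2\le2q\sigma_\infty^2(1+\ln(2\kappa N))$. Summing over coordinates, we obtain $\sum_{t<N}\mathbb E\|\boldsymbol\Lambda_i^t\|^2\lesssim d\sigma_\infty^2\ln(2N)$.

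These estimates prove the first inequality. The second follows from $q=4\sqrt\kappa Lh$ and $\nu\sigma^2\le L\Delta$. ∎

### A.4 A potential that does not depend on the preconditioners

For symmetric $\mathbf P$ with $\kappa^{-1}\mathbf I\preceq\mathbf P\preceq\mathbf I$, and $\mathbf s=\mathbf P(\boldsymbol\phi+\mathbf e)$, we have
$$2\langle\boldsymbol\phi,\mathbf s\rangle=\boldsymbol\phi^\top\mathbf P\boldsymbol\phi+(\boldsymbol\phi+\mathbf e)^\top\mathbf P(\boldsymbol\phi+\mathbf e)-\mathbf e^\top\mathbf P\mathbf e\ge\kappa^{-1}\|\boldsymbol\phi\|^2+\|\mathbf s\|^2-\|\mathbf e\|^2.\tag{10}$$
The potential in the next lemma is in the spirit of smooth exact penalty functions (Fletcher, 1970). Its descent estimate holds along every sample path.

**Lemma A.4.** *Suppose $\mathbf y_i^0=\mathbf x^0$ and $\mathbf y_i^{t+1}=\mathbf y_i^t-h\mathbf s_i^t$, where*
$$\mathbf s_i^t=\mathbf P_i^t(\boldsymbol\phi_i^t+\mathbf e_i^t),\qquad\boldsymbol\phi_i^t=\nabla f_i(\bar{\mathbf y}^t)+c(\mathbf y_i^t-\bar{\mathbf y}^t),$$
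*and the errors $\mathbf e_i^t$ are arbitrary. Then*
$$\kappa^{-1}\|\nabla f(\bar{\mathbf y}^t)\|_N^2+\|\mathbf s\|_N^2\le\frac{4\Delta}{hN}+2\|\mathbf e\|_N^2.$$

*Proof.* In this proof, write $|\mathbf s|^2=\frac1n\sum_i\|\mathbf s_i\|^2$. Note that $\bar{\boldsymbol\phi}^t=\nabla f(\bar{\mathbf y}^t)$. Let $\tilde{\boldsymbol\phi}_i^t=\boldsymbol\phi_i^t-\bar{\boldsymbol\phi}^t$ and
$$\mathcal H^t=f(\bar{\mathbf y}^t)-f^*+\frac1{2c}|\tilde{\boldsymbol\phi}^t|^2.$$
Then $\mathcal H^t\ge0$ and $\mathcal H^0\le f(\mathbf x^0)-f^*+G^2/(2c)\le\Delta$.

Omitting the index $t$ on the right, we have
$$\tilde{\boldsymbol\phi}_i^{t+1}-\tilde{\boldsymbol\phi}_i^t=\mathbf j_i-ch(\mathbf s_i-\bar{\mathbf s}),$$
where $\mathbf j_i$ is $\nabla f_i(\bar{\mathbf y}^{t+1})-\nabla f_i(\bar{\mathbf y}^t)$ minus its network mean. Smoothness gives $|\mathbf j|\le Lh|\mathbf s|$.

Apply the descent inequality to $f$ and expand the square in $\mathcal H^{t+1}$. The two main linear terms combine as
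$$-h\langle\bar{\boldsymbol\phi},\bar{\mathbf s}\rangle-\frac hn\sum_i\langle\tilde{\boldsymbol\phi}_i,\mathbf s_i-\bar{\mathbf s}\rangle=-\frac hn\sum_i\langle\boldsymbol\phi_i,\mathbf s_i\rangle.$$
Since $|\tilde{\boldsymbol\phi}|\le|\boldsymbol\phi|$, we obtain
$$\mathcal H^{t+1}-\mathcal H^t\le-\frac hn\sum_i\langle\boldsymbol\phi_i,\mathbf s_i\rangle+\frac{Lh}c|\boldsymbol\phi||\mathbf s|+\Big(\frac L2+\frac{(c+L)^2}{2c}\Big)h^2|\mathbf s|^2.$$
Because $c=4\sqrt\kappa L$, the second term is at most $\frac h8(\kappa^{-1}|\boldsymbol\phi|^2+|\mathbf s|^2)$. The third is at most $ch^2|\mathbf s|^2\le\frac h8|\mathbf s|^2$. By (10),
$$\mathcal H^{t+1}-\mathcal H^t\le-\frac h4\big(\kappa^{-1}|\boldsymbol\phi|^2+|\mathbf s|^2\big)+\frac h2|\mathbf e|^2.$$
Sum over $t$, take expectations, and use $\|\bar{\boldsymbol\phi}\|\le|\boldsymbol\phi|$. ∎

### A.5 Proofs of the main theorems

**Proof of Theorem 3.1.** For any sequence $\bar{\mathbf y}^t$,
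$$\frac1n\sum_i\|\mathbf x_i^t-\bar{\mathbf y}^t\|^2=\frac1n\|\mathbf X_\perp^t\|^2+\|\bar{\mathbf x}^t-\bar{\mathbf y}^t\|^2.$$
Together with smoothness, this gives
$$\mathrm{Err}\le2\|\nabla f(\bar{\mathbf y}^t)\|_N^2+2L^2\|\mathbf x-\bar{\mathbf y}\|_N^2.\tag{11}$$

*Case (A).* Set
$$\mathbf y_i^t=\mathbf v_i^t-\mathbf o_i^t+\boldsymbol\psi_i^t/c.$$
The terms containing $\boldsymbol\zeta_i^t$ explicitly in (6) and (8) cancel, so $\mathbf y_i^{t+1}=\mathbf y_i^t-h\mathbf s_i^t$ with $\mathbf s_i^t=\mathbf a_i^t+\mathbf P_i^t\boldsymbol\psi_i^t$. Since $c\mathbf v_i^t+\boldsymbol\psi_i^t=c(\mathbf y_i^t+\mathbf o_i^t)$, this recursion has the form required by Lemma A.4, with
$$\mathbf e_i^t=\big(\tilde{\mathbf m}_i^t-\nabla f_i(\bar{\mathbf y}^t)\big)+c\big(\bar{\mathbf y}^t-\mathbf x_i^t+\mathbf o_i^t\big)+\mathbf b_i^t.\tag{12}$$

Lemma A.3 gives $\|\mathbf a\|_N^2\le2\|\mathbf s\|_N^2+2\kappa q\sigma^2$. Using $qD\le1/8$, $\Gamma\le2D$ and $\Gamma\le M$ in Lemma A.2, we get
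$$\|\mathbf x_i^t-\bar{\mathbf v}^{\ell(t)}\|_N^2\lesssim h^2\big(D^2\|\mathbf s\|_N^2+M\sigma^2\big).$$
Also,
$$\bar{\mathbf v}^{\ell(t)}-\bar{\mathbf y}^t=\big(\bar{\mathbf y}^{\ell(t)}-\bar{\mathbf y}^t\big)+\bar{\mathbf o}^{\ell(t)}-\bar{\boldsymbol\psi}^{\ell(t)}/c.$$
By (4), the first term has norm at most $2Hh\|\mathbf s\|_N$. Lemmas A.1 and A.3 bound the other two, and $\beta_1^2\le M$. Hence
$$L^2\|\mathbf x-\bar{\mathbf y}\|_N^2\lesssim(LhD)^2\|\mathbf s\|_N^2+\mathcal E.\tag{13}$$

Insert (13) and the bounds of Lemma A.1 into (12), using $\|\bar{\mathbf y}^{t+1}-\bar{\mathbf y}^t\|_N\le h\|\mathbf s\|_N$. For some $C=C(\kappa,\beta_1)$,
$$\|\mathbf e\|_N^2\le C\big((LhD)^2\|\mathbf s\|_N^2+\mathcal E\big).$$
Choose $c_0$ so that $Cc_0^2\le1/4$. Since $LhD\le c_0$, the term in $\|\mathbf s\|_N^2$ is absorbed by the left side of Lemma A.4. Thus
$$\|\nabla f(\bar{\mathbf y}^t)\|_N^2+\|\mathbf s\|_N^2\lesssim\mathcal E.$$
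Now (11) and (13) prove the claim.

*Case (B).* Set $\bar{\mathbf y}^t=\bar{\mathbf v}^t-\bar{\mathbf o}^t$, which is $\mathcal F_t$-measurable. Since $c=0$ and $f_i=f$,
$$\mathbf a_i^t=\mathbf P_i^t\big(\nabla f(\bar{\mathbf y}^t)+\mathbf e_i^t\big),\qquad\mathbf e_i^t=\tilde{\mathbf m}_i^t-\nabla f_i(\bar{\mathbf y}^t)+\mathbf b_i^t.$$
By (6), smoothness and independence of the noises,
$$\mathbb Ef(\bar{\mathbf y}^{t+1})\le\mathbb Ef(\bar{\mathbf y}^t)-h\mathbb E\langle\nabla f(\bar{\mathbf y}^t),\bar{\mathbf a}^t\rangle+Lh^2\big(\mathbb E\|\bar{\mathbf a}^t\|^2+\sigma^2/n\big).$$
Apply (10), use $Lh\le1/4$, and sum over $t$ to obtain
$$\kappa^{-1}\|\nabla f(\bar{\mathbf y}^t)\|_N^2+\tfrac12\|\mathbf a\|_N^2\le2\mathcal E+\|\mathbf e\|_N^2.\tag{14}$$

In this case $\bar{\mathbf x}^t=\bar{\mathbf v}^t$, so $\|\mathbf x-\bar{\mathbf y}\|_N\le\|\mathbf x_i^t-\bar{\mathbf v}^{\ell(t)}\|_N+\|\mathbf o\|_N$. Also, $\|\bar{\mathbf y}^{t+1}-\bar{\mathbf y}^t\|_N\le h(\|\mathbf a\|_N+\sigma)$. Lemmas A.1 and A.2 therefore give
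$$L^2\|\mathbf x-\bar{\mathbf y}\|_N^2+\|\mathbf e\|_N^2\lesssim(LhD)^2\|\mathbf a\|_N^2+\mathcal E.$$
For small enough $c_0$, inequality (14) yields $\|\nabla f(\bar{\mathbf y}^t)\|_N^2+\|\mathbf a\|_N^2\lesssim\mathcal E$. The claim follows from (11). ∎

**Proof of Theorem 3.2.** The choice of $h$ gives
$$\frac\Delta{hN}\le\sqrt{\frac{L\Delta\sigma^2}{nN}}+\frac{L\Delta(R+\tau)}{c_0T},\qquad
\frac{Lh\sigma^2}n\le\sqrt{\frac{L\Delta\sigma^2}{nN}},\qquad
L^2h^2\sigma^2M\le\frac{L\Delta\,nM}N.$$
In the single-loop version, $R+\tau\le2\tau$ and $M\le3K\tau+4\beta_1^2\tau^2$. In the phased version, $\tau\le R=O(\tau\ln(2n))$ and $\theta\le1/(2n)$, so $M\le2KR/n+4\beta_1^2$. Theorem 3.1 now gives (i) and (ii).

Under bounded gradients, (3) and $G\le B$ show that $\kappa,\sigma,\sigma_\infty$ and $\Delta$ can be taken to be constants. Finally, the weighted arithmetic–geometric mean inequality gives
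$$\frac{\ln(2N)}N=O(N^{-2/3}),\qquad N^{-2/3}\le\frac1{\sqrt{nN}}+\frac nN.$$
Hence $\mathcal E_0$ is absorbed in both bounds of (2). ∎

## B Proof of Proposition 3.1

**The instance.** For $i=1,2$, let $F_i(x,\xi)=i\,|x-\xi|$. Let $\mathcal D_1$ be uniform on $[-\frac53,\frac13]$, let $\mathcal D_2$ be uniform on $[-\frac23,\frac43]$, and start at $x^0=0$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$,
$$f_1'(x)=\operatorname{clip}(x+\tfrac23),\qquad f_2'(x)=2\operatorname{clip}(x-\tfrac13).$$
Both functions are convex, nonnegative and $2$-smooth. The stochastic gradient $g_i^t=i\operatorname{sign}(x_i^t-\xi_i^t)$ exists almost surely and is unbiased.

We have $f_1'(0)=\frac23=-f_2'(0)$. Also, $f'(x)=\frac32x$ for $|x|\le\frac13$, and $|f'(x)|\ge\frac12$ elsewhere. Considering these two regions separately gives
$$|f_i'(x)-f_i'(0)|\le8|f'(x)|\qquad\text{for all }x.\tag{15}$$

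**The weights.** Since $(g_i^t)^2=i^2$, the weights
$$p_i^t=(u_i^{t-1}+\delta)^{-1/2}=(i^2\vartheta_t+\delta)^{-1/2}$$
are deterministic. Here $\vartheta_t=\mathbf 1_{\{t\ge1\}}$ for AdaGrad and $\vartheta_t=1-\beta_2^t$ for the other three rules. Thus $p_1^t\ge p_2^t$ for all $t$. For large $N$ and $t\ge N/4$, we have $\vartheta_t\ge\frac12$, and hence
$$p_1^t-p_2^t\ge\varpi:=\min_{\vartheta\in[1/2,1]}\big[(\vartheta+\delta)^{-1/2}-(4\vartheta+\delta)^{-1/2}\big]>0.$$

**The drift.** Let $e_N$ denote the left side of the inequality in the proposition. By smoothness, (15) and Cauchy–Schwarz,
$$\sum_{t<N}\mathbb E|f_i'(x_i^t)-f_i'(0)|\le\sum_{t<N}\mathbb E\big[2|x_i^t-\bar x^t|+8|f'(\bar x^t)|\big]\le10N\sqrt{e_N}.$$
Consequently, $\mathbb Em_i^t=(1-\beta_1^{t+1})f_i'(0)+\varepsilon_i^t$ with $\sum_{t<N}|\varepsilon_i^t|\le10N\sqrt{e_N}$.

Gossip preserves the mean, so
$$\bar x^t=-\frac\alpha2\sum_{k<t}\big(p_1^km_1^k+p_2^km_2^k\big).$$
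For $N\ge20$ and $N/2\le t<N$, at least $N/5$ indices $k$ lie in $[N/4,t)$. With $c_2=(1-\beta_1)\varpi/30$, we obtain
$$\mathbb E\bar x^t\le-\alpha N\big(2c_2-10\sqrt{e_N/\delta}\big).$$

If $e_N\ge c_2^2\delta/100$, the claim holds. Otherwise, $\mathbb E\bar x^t\le-c_2\alpha N$ for all these $t$. Since $|\bar x^t|\le2\alpha N/\sqrt\delta$, we also have
$$\mathbb E\bar x^t\ge-\frac13-\frac{2\alpha N}{\sqrt\delta}\Pr\big(\bar x^t<-\tfrac13\big).$$
For $\alpha N\ge1/c_2$, these two bounds force $\Pr(\bar x^t<-\frac13)\ge c_2\sqrt\delta/3$. On that event, $|f'(\bar x^t)|^2\ge\frac14$. At least $N/3$ indices satisfy $N/2\le t<N$, so $e_N\ge c_2\sqrt\delta/36$.

The proposition follows with $c_1=\min\{c_2^2\delta/100,\ c_2\sqrt\delta/36\}$. ∎
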